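# Consistent Query Answers in the Presence of Several Join Dependencies: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data complexity of consistent answers to ground quantifier-free queries, for repairs that insert and delete an inclusion-minimal set of facts. Staworko and Chomicki stated that this problem is in PTIME for join dependencies, acyclic full tuple-generating dependencies and denial constraints. We show that, unless P = NP, the statement fails already for two multivalued dependencies, and we determine for which sets of join dependencies it holds.

Our main result is a decidable dichotomy for all finite sets of join dependencies and typed equality-generating dependencies (in particular, functional dependencies) on a relation. If the set is equivalent to one join dependency together with typed equality-generating dependencies, then the consistent answer to every ground query is first-order definable. Otherwise, consistent query answering is coNP-complete for some ground clause. With at most one join dependency per relation, first-order definability survives the addition of acyclic full tuple-generating dependencies and arbitrary denial constraints.

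## 1 Introduction

A database that violates its integrity constraints can still give reliable answers to many queries. Arenas, Bertossi and Chomicki [1] made this precise with two notions. A *repair* restores consistency by a minimal set of insertions and deletions, and an answer is *consistent* if no repair contradicts it. There may be exponentially many repairs, so a basic task is to identify the constraints for which consistent answers can be computed efficiently.

This paper carries out that task for ground quantifier-free queries and the dependencies of classical normalization theory: functional dependencies (FDs), multivalued dependencies (MVDs) and join dependencies (JDs). A single JD is satisfied after one round of insertions. Several JDs on the same relation can trigger each other for arbitrarily many rounds.

**Example 1.** The relation $\mathit{Login}(\mathit{User},\mathit{Device},\mathit{Alert})$ records security alerts. An alert that concerns a user applies to all of that user's devices, and an alert that concerns a device applies to all of its users. Writing $A,B,C$ for the three attributes, we obtain two MVDs:
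$$\Sigma_0=\{\Join[AB,AC],\ \Join[AB,BC]\}.$$
Consider the following instance.

| User | Device | Alert |
|---|---|---|
| Ann | laptop | phishing |
| Bob | laptop | malware |
| Bob | phone | malware |

A repair that keeps all three tuples must insert (Bob, laptop, phishing), and this in turn forces (Bob, phone, phishing). In general an alert travels along any chain of users and devices that the repair retains. Whether one fact belongs to a repair may therefore depend on arbitrarily many others.

For fixed constraints and queries, consistent query answering is known to be:

- in PTIME for ground queries and denial constraints [7], and also after adding acyclic full tuple-generating dependencies (TGDs) [18];
- coNP-complete for a particular atomic query, FD and cyclic full TGD [18], and for a particular conjunctive query and set of full TGDs [19];
- $\Pi^p_2$-complete for a particular atomic query and set of universal constraints [18].

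The main tractability result of Staworko and Chomicki [18, Corollary 1] adds arbitrary sets of JDs to the first item. Its proof first replaces all JDs on a relation by a single equivalent JD [18, Proposition 9]. This replacement is not always possible, and $\Sigma_0$ is a counterexample (Example 2). Their argument thus covers one JD per relation and leaves the general case unresolved.

We resolve it as follows. Throughout, EGD stands for *typed* equality-generating dependency.

- **Dichotomy** (Theorem 2). Let $F$ be a finite set of JDs and EGDs on one relation.
  - If $F$ is equivalent to one JD together with EGDs, then consistent answers to all ground queries are first-order definable.
  - Otherwise, consistent query answering under $F$ itself is coNP-complete for some ground clause.
  - It is decidable which case holds.
- **The scope of the result of [18]** (Corollaries 1 and 2). Unless P = NP, its conclusion holds for a set of JDs exactly when the JDs on each relation are equivalent to one JD. In that case PTIME can be strengthened to first-order definability. In every other case, suitable denial constraints make even an atomic query coNP-complete.

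The main work is the lower bound, which has to apply to every set outside the tractable class. We show that each such set simulates one of two configurations, a *fork* or a *box*, and that both lead to coNP-hardness.

Section 2 fixes notation, and Section 3 develops the simulation and the decidable criterion. Section 4 proves the upper bound and Section 5 the dichotomy. Sections 6 and 7 discuss related work and remaining questions. Two longer proofs are given in Appendix A.

## 2 Preliminaries

We use the framework of [18]. Every attribute has an infinite domain. The built-in predicates are $=$ and $\neq$, together with the order comparisons on rational-valued attributes. An *instance* is a finite set of facts, and when there is only one relation we identify facts with tuples. All sets of constraints are finite.

For tuples $s,t$ over the same attributes, $D(s,t)$ is the set of attributes on which they differ. The tuple $s[P\gets t]$ equals $t$ on $P$ and $s$ elsewhere. We call it a *mixture* of $s$ and $t$.

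### 2.1 Integrity constraints

A *full TGD* has the form
$$R_1(\bar x_1)\land\dots\land R_n(\bar x_n)\land\varphi\rightarrow R(\bar y),$$
where $n\ge1$, the formula $\varphi$ is a Boolean combination of built-in comparisons, and every variable occurs in some $\bar x_i$. Constants are allowed. A *denial constraint* has **false** in place of $R(\bar y)$. A set of full TGDs is *acyclic* if the relation names can be ordered so that in every TGD each $R_i$ strictly precedes $R$.

The next two classes concern one relation with attribute set $U$.

1. A *JD* $\Join[X_1,\dots,X_m]$ has *components* $X_j\subseteq U$ whose union is $U$. It *produces* a tuple $t$ from *premises* $s_1,\dots,s_m$ if $s_j[X_j]=t[X_j]$ for all $j$. An instance satisfies the JD if it contains every tuple produced from its tuples. JDs are full TGDs, and an MVD is a JD with two components.
2. An *EGD* states that any tuples $r_1,\dots,r_m$ that satisfy a given list of equalities of the form $r_i[A]=r_j[A]$ also satisfy $r_1[A_0]=r_2[A_0]$. EGDs are denial constraints, and an FD is a set of EGDs.

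The *closure* $cl_F(S)$ is the least superset of $S$ that satisfies the TGDs of $F$. We drop the subscript when it is clear. An instance is *consistent* if it satisfies $F$. Denial constraints are preserved under subsets, so the closure of a subset of a consistent instance is consistent.

The *tableau* of a JD has one tuple for each component. That tuple is $0$ on the component, and its other values occur nowhere else. We use two standard facts about the chase [4, 14]:

- A set of JDs implies a JD $\sigma$ if and only if the closure of the tableau of $\sigma$ contains the all-zero tuple.
- Implication of a JD by JDs and EGDs is decidable.

### 2.2 Repairs and consistent query answers

Let $\Delta(I,J)$ denote the symmetric difference of $I$ and $J$. A *repair* of $I$ is a consistent instance $J$ for which $\Delta(I,J)$ is inclusion-minimal. A *ground query* is a Boolean combination of facts, and a *ground clause* is a disjunction of facts and negated facts. We write $I\models_F Q$ if $Q$ holds in every repair of $I$. Equivalent sets of constraints have the same repairs.

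### 2.3 Decision problems

For fixed $F$ and $Q$, *consistent query answering* is the membership problem for
$$\mathcal D_{F,Q}=\{I\mid I\models_F Q\}.$$
For every fixed set of full TGDs and denial constraints, one can check in polynomial time whether $J$ is a repair of $I$ [18, Theorem 1]. That result does not depend on merging JDs. Repairs are subsets of $cl(I)$ by Lemma 1 below, so all problems $\mathcal D_{F,Q}$ in this paper are in coNP.

## 3 Basic constructions and facts

### 3.1 Repairs and closures

In this subsection $F$ consists of full TGDs and denial constraints. The first lemma restates parts of [18, Lemmas 1 and 2].

**Lemma 1.**

1. *If $J$ is a repair of $I$, then $J=cl(J\cap I)$. Moreover, for every $f\in I\setminus J$, the set $cl((J\cap I)\cup\{f\})$ is inconsistent or contains a fact outside $I\cup J$.*
2. *If $S\subseteq I$ and $cl(S)$ is consistent, then some repair $J$ of $I$ satisfies $cl(S)\subseteq J\subseteq cl(S)\cup I$.*

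**Proof.** (1) The set $cl(J\cap I)\subseteq J$ is consistent, and its difference from $I$ is contained in $\Delta(I,J)$. Hence it equals $J$. If $cl((J\cap I)\cup\{f\})$ were consistent and contained in $I\cup J$, its difference from $I$ would lie in $\Delta(I,J)\setminus\{f\}$, contrary to minimality.

(2) Choose a repair $J$ with $\Delta(I,J)\subseteq\Delta(I,cl(S))$. Then $S\subseteq J$, so $cl(S)\subseteq J$. Also $J\setminus I\subseteq cl(S)$. ∎

All our reductions have the following form.

**Definition 1 (Hard set).** $F$ is *hard* if there are fixed finite sets of facts $\mathit{Req}$ and $\mathit{Forb}$, and a polynomial-time map from 3CNF formulas $\Phi$ to instances $I_\Phi$, such that:

- $cl(I_\Phi)$ is consistent and $I_\Phi\cap\mathit{Forb}=\varnothing$;
- $\Phi$ is satisfiable if and only if there is a *solution*, that is, a set $S\subseteq I_\Phi$ with $\mathit{Req}\subseteq cl(S)$ and $\mathit{Forb}\cap cl(S)=\varnothing$.

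**Lemma 2.** *If $F$ is hard, then $\mathcal D_{F,Q}$ is coNP-complete for the ground clause*
$$Q=\bigvee_{f\in\mathit{Req}}\neg f\ \lor\bigvee_{f\in\mathit{Forb}}f.$$

**Proof.** If a repair $J$ of $I_\Phi$ falsifies $Q$, then $J\cap I_\Phi$ is a solution by Lemma 1(1). If $S$ is a solution, then $cl(S)$ is consistent, and the repair given by Lemma 1(2) falsifies $Q$. ∎

### 3.2 Directions

For the rest of Section 3, $F$ is a set of JDs and EGDs on one relation with attributes $U$. We assume that it contains a JD, adding the trivial JD $\Join[U]$ if necessary.

**Definition 2 (Direction).** A nonempty set $B\subseteq U$ is a *direction* of $F$ if the two-tuple instances $\{s,t\}$ with $D(s,t)=B$ satisfy $F$.

A JD *splits* $B$ if $B$ has a partition into two nonempty sets such that no component meets both. The instance $\{s,t\}$ satisfies a JD exactly when the JD does not split $D(s,t)$. Indeed, a split produces a third tuple. Without a split, a produced tuple has to follow the same one of $s,t$ on all of $D(s,t)$.

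The next lemma is a form of the classical dependency basis [9].

**Lemma 3.** *Let $J\models F$ and $s,t\in J$. Then $D(s,t)$ has a partition into directions such that $s[P\gets t]\in J$ for every union $P$ of parts.*

**Proof.** We use induction on $|D(s,t)|$. The claim is trivial if $D(s,t)$ is empty or a direction. Otherwise $\{s,t\}$ violates $F$. It satisfies the EGDs, so some JD $\sigma\in F$ splits $D(s,t)$ into $D_1$ and $D_2$.

By $\sigma$, both tuples $t_i=s[D_i\gets t]$ are in $J$. Combine the partitions obtained inductively for $(s,t_1)$ and $(s,t_2)$. If $P$ is a union of parts, then both tuples $s[P\cap D_i\gets t]$ are in $J$, and $\sigma$ produces $s[P\gets t]$ from them. ∎

Directions can serve as the attributes of a new relation. Let $\mathbf B=(B_1,\dots,B_k)$ be a list of directions, possibly overlapping or repeated. For $X\subseteq U$ put
$$\hat X=\{i\mid B_i\cap X\ne\varnothing\}.$$
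For a JD $\sigma={\Join}[X_1,\dots,X_m]$ put $\hat\sigma={\Join}[\hat X_1,\dots,\hat X_m]$. Define
$$F_{\mathbf B}=\{\hat\sigma\mid\sigma\text{ is a JD of }F\}.$$
This is a set of JDs over the attributes $1,\dots,k$. A tuple $v$ over these attributes is translated into a tuple $\iota(v)$ over $U$ by
$$\iota(v)[A]=(v[i])_{i:\,A\in B_i},$$
where the sequence is coded as a single constant. The map $\iota$ is injective. The tuples $\iota(v)$ and $\iota(v')$ agree on $X$ if and only if $v$ and $v'$ agree on $\hat X$.

**Lemma 4.** *For every instance $S$ over $1,\dots,k$, the instance $\iota(S)$ satisfies the EGDs of $F$, and*
$$cl_F(\iota(S))=\iota(cl_{F_{\mathbf B}}(S)).$$
*In particular, $\iota(S)\models F$ if and only if $S\models F_{\mathbf B}$. If $F_{\mathbf B}$ is hard, then so is $F$.*

**Proof.** Suppose $\iota(v_1),\dots,\iota(v_m)$ violate an EGD with conclusion $r_1[A_0]=r_2[A_0]$. Then $v_1[i]\ne v_2[i]$ for some $i$ with $A_0\in B_i$. Take $s,t$ with $D(s,t)=B_i$. Replace $\iota(v_j)$ by $s$ if $v_j[i]=v_1[i]$, and by $t$ otherwise. This preserves the assumed equalities and the failure of the conclusion, which is impossible because $B_i$ is a direction.

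If $\hat\sigma$ produces $v$ from $v_1,\dots,v_m$, then $\sigma$ produces $\iota(v)$ from their images. Conversely, suppose $\sigma$ produces $t$ from $\iota(v_1),\dots,\iota(v_m)$. For $A\in B_i$, the sequence $t[A]$ has an entry indexed by $i$. This entry is the same for any two attributes of $B_i$ that lie in a common component. Since $\sigma$ does not split $B_i$, it is the same throughout $B_i$; call it $v[i]$. Then $t=\iota(v)$, and $\hat\sigma$ produces $v$ from $v_1,\dots,v_m$. This proves the equation.

Hardness is transferred by applying $\iota$ to $I_\Phi$, $\mathit{Req}$ and $\mathit{Forb}$. ∎

### 3.3 Simple sets of dependencies

**Definition 3 (Simple set).** $F$ is *simple* if it is equivalent to one JD together with a set of EGDs.

Let $X^+$ be the set of attributes $A$ such that every direction containing $A$ meets $X$. Clearly $X\subseteq X^+$. By Lemma 3, two tuples of a consistent instance that agree on $X$ also agree on $X^+$.

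Let $\sigma_1,\dots,\sigma_n$ be the JDs of $F$. We define a JD $\sigma_F$ that has the component
$$X_1^+\cap\dots\cap X_n^+$$
for every choice of components $X_i$ of $\sigma_i$. If $F$ contains only JDs, then every singleton is a direction and $X^+=X$. In that case $\sigma_F$ is the merged JD proposed in [18], and it implies every member of $F$.

If $F$ has no direction, its models are the instances with at most one tuple. Then $F$ is simple and $\sigma_F$ is trivial. We leave this case aside.

**Proposition 1.** *Let $\mathbf B$ list all directions of $F$, and let $\Sigma=F_{\mathbf B}$. The following conditions are equivalent and decidable:*

*(a) $F$ is simple; (b) $F$ implies $\sigma_F$; (c) $\Sigma$ implies $\sigma_\Sigma$.*

**Proof.** (a)⇒(c). Let $F$ be equivalent to a JD $\sigma$ together with EGDs. Equivalent sets have the same directions, so by Lemma 4 the set $\Sigma$ is equivalent to $\hat\sigma$. Hence the closure under $\hat\sigma$ of the tableau of $\hat\sigma_i$ contains the zero tuple.

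Applying a JD never enlarges the projections on its own components. Therefore each component of $\hat\sigma$ lies in a component of $\hat\sigma_i$. This holds for every $i$, so each component of $\hat\sigma$ lies in a component of $\sigma_\Sigma$. Thus $\hat\sigma$ implies $\sigma_\Sigma$.

(c)⇒(b). Let $v$ be the tuple for $\hat X_1\cap\dots\cap\hat X_n$ in the tableau of $\sigma_\Sigma$. Then $\iota(v)[A]=\iota(0,\dots,0)[A]$ exactly when every direction containing $A$ meets every $X_i$, that is, when $A\in\bigcap_iX_i^+$. Every other value of $\iota(v)$ contains an entry private to $v$.

So $\iota$ maps the tableau of $\sigma_\Sigma$ to the tableau of $\sigma_F$, up to renaming values in each column, with $\iota(0,\dots,0)$ as the zero tuple. Lemma 4 and the chase test give (b).

(b)⇒(a). For each JD $\Join[X_1,\dots,X_m]$ of $F$, consider this statement: whenever premises $s_1,\dots,s_m$ produce $t$, each $s_j$ agrees with $t$ on $X_j^+$. It is implied by $F$. It is also expressible by EGDs, because every value of $t$ comes from a premise.

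These EGDs together with $\sigma_F$ imply the JD, since each component of $\sigma_F$ lies in some $X_j^+$. Hence $F$ is equivalent to $\sigma_F$, these EGDs, and its own EGDs.

Finally, the directions and $\sigma_F$ are computable, so (b) is decidable. ∎

In particular, a set of JDs is simple if and only if it is equivalent to one JD.

**Example 2.** For the set $\Sigma_0$ of Example 1, the JD $\sigma_{\Sigma_0}$ is equivalent to $\Join[AB,C]$. The instance $\{(0,0,0),(1,1,1)\}$ satisfies $\Sigma_0$ and violates this JD. So no single JD is equivalent to $\Sigma_0$, contrary to [18, Proposition 9]. The proof given there shows that a relation is contained in the join of its projections, whereas the opposite inclusion is needed.

## 4 Consistent query answering for bounded constraints

In this section $F$ is a set of full TGDs and denial constraints over any schema.

**Definition 4 (Bounded set).** $F$ is *bounded* if there is a number $b$ such that, for every instance $S$, each fact of $cl(S)$ belongs to $cl(S')$ for some $S'\subseteq S$ with $|S'|\le b$. We call $S'$ a *support* of the fact.

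**Proposition 2.** *A set consisting of denial constraints, an acyclic set of full TGDs, and at most one JD per relation is bounded.*

**Proof.** Order the relations according to acyclicity, and let $K\ge1$ bound the number of premises of any TGD, including the JDs.

For a relation $R$, let $S_R$ consist of the $R$-facts of $S$ and the $R$-facts that the acyclic TGDs produce from earlier relations of $cl(S)$. The $R$-facts of $cl(S)$ form the closure of $S_R$ under the JD on $R$, if there is one. That JD does not enlarge the projections on its components, so each of these facts is produced in one step from $S_R$. By induction, facts of the $i$-th relation have supports of size at most $K^{2i}$. ∎

The following proof condenses the method of supports and blocks of [18] into a witness of constant size.

**Theorem 1.** *If $F$ is equivalent to a bounded set of full TGDs and denial constraints, then for every ground query $Q$ the set $\mathcal D_{F,Q}$ is definable by a universal first-order sentence, which may use the built-in predicates. In particular, it is in PTIME.*

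**Proof.** We may assume that $F$ itself has bound $b$. Let $Q$ mention $k$ facts, and let $d\ge1$ bound the number of relational atoms in a denial constraint. We claim that some repair of $I$ falsifies $Q$ if and only if there is $S\subseteq I$ with $|S|\le kdb$ such that:

1. $cl(S)$ is consistent and falsifies $Q$;
2. for every fact $f$ of $Q$ in $I\setminus cl(S)$, the set $cl(S\cup\{f\})$ is inconsistent or contains a fact outside $I\cup cl(S)$.

Given such an $S$, take a repair $J$ with $cl(S)\subseteq J\subseteq cl(S)\cup I$. A fact $f$ of $Q$ in $J\setminus cl(S)$ would belong to $I$ and satisfy $cl(S\cup\{f\})\subseteq J$, contrary to (2). So $J$ and $cl(S)$ agree on the facts of $Q$, and $J$ falsifies $Q$.

Conversely, let a repair $J$ falsify $Q$. We build $S\subseteq J\cap I$ using Lemma 1(1).

- For each fact of $Q$ in $J$, add a support contained in $J\cap I$.
- For each fact $f$ of $Q$ in $I\setminus J$, the set $cl((J\cap I)\cup\{f\})$ contains a fact outside $I\cup J$, or at most $d$ facts that violate a denial constraint. Add supports of these facts, taken in $(J\cap I)\cup\{f\}$, omitting $f$.

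Then $cl(S)\subseteq J$, and both conditions hold. This proves the claim.

To express the claim, take a disjunction over the number and the relation names of the facts in $S$, and quantify their arguments existentially. All closures in (1) and (2) consist of facts built from these variables and the constants of $F$ and $Q$. Their contents and their consistency depend only on the outcomes of the comparisons among these finitely many terms. Hence (1) and (2) are expressed by a quantifier-free formula. Negating the resulting sentence defines $\mathcal D_{F,Q}$. ∎

## 5 Consistent query answering for several join dependencies

We now show that every set of JDs and EGDs that is not simple is hard.

In all reductions $\Phi$ has $n$ variables and $m\ge1$ clauses. By adding tautological clauses we may assume that every variable occurs both positively and negatively. An *occurrence* is a position of a literal in a clause. The constantly many values that appear in $\mathit{Req}$ and $\mathit{Forb}$ are always given names that do not depend on $\Phi$.

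### 5.1 Warm-up: two multivalued dependencies

Read a tuple over $ABC$ as a pair $(c,e)$. Here $e$ is an *edge* of a bipartite graph, joining the $A$-value to the $B$-value, and the $C$-value $c$ is its *color*. The MVDs of $\Sigma_0$ let an edge acquire the color of any adjacent edge. The closure is therefore obtained by *flooding*: each edge of $S$ receives exactly the colors that occur in its connected component.

Our graphs are built from *nodes*, all on the same side of the bipartition, and *links*. A link is a path of eight edges between two nodes, with new interior vertices. A *pendant edge* joins a node to a new vertex. A simple path between two nodes consists of whole links.

**Lemma 5.** *$\Sigma_0$ is hard, by a reduction that uses four colors.*

**Proof.** Take nodes $r_0,\dots,r_n$ and $d_0,\dots,d_m$, and a node $a_o$ for each occurrence $o$. The instance $I_\Phi$ has the following colored edges.

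- For each of the two literals of the $i$-th variable, a *route* of red links leads from $r_{i-1}$ to $r_i$ through the nodes $a_o$ of all occurrences of that literal.
- For each occurrence $o$ in clause $j$, blue links join $d_{j-1}$ to $a_o$ and $a_o$ to $d_j$.
- There are four pendant edges: one of color $\alpha$ at $r_0$, one of color $\beta$ at $d_0$, a red edge $e$ at $r_n$, and a blue edge $f$ at $d_m$.

Let $\mathit{Req}=\{(\alpha,e),(\beta,f)\}$ and $\mathit{Forb}=\{(\text{blue},e),(\text{red},f)\}$.

Given a satisfying assignment, select the pendant edges, the routes of the false literals, and the two blue links of one true occurrence in each clause. The selection has two connected components and is a solution.

Conversely, let $S$ be a solution. The connected component of $e$ contains $r_0$ and has no blue edge. That of $f$ contains $d_0$ and has no red edge. They are distinct because $e$ is red. Hence there are a red path from $r_0$ to $r_n$ and a blue path from $d_0$ to $d_m$ that are disjoint.

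The red path follows one whole route for each variable; make the literal of that route false. In each clause the blue path visits an occurrence off these routes, and that occurrence is true. ∎

### 5.2 Forks and boxes

Let $\Sigma$ be a nonempty set of JDs on one relation. A list of sets of attributes is *pierced* if every JD of $\Sigma$ has a component that meets all members of the list.

**Definition 5 (Fork and box).**

- A *fork* is a list of directions $(D_1,\dots,D_k,B,B')$ such that $(B,B')$ and $(D_1,\dots,D_k,B\cup B')$ are pierced, while neither $(D_1,\dots,D_k,B)$ nor $(D_1,\dots,D_k,B')$ is pierced.
- A *box* is a list of $k\ge3$ pairwise disjoint directions whose union is a direction, while no union of at least $2$ and at most $k-1$ of them is a direction.

**Example 3.** The list $(\{C\},\{A\},\{B\})$ is a fork of $\Sigma_0$. After adding the third MVD $\Join[AC,BC]$, the same list is a box.

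**Lemma 6.** *If $\Sigma$ has neither a fork nor a box, then $\Sigma$ implies $\sigma_\Sigma$.*

**Lemma 7.** *If $\mathbf B$ is a box of $\Sigma$, then $\Sigma_{\mathbf B}$ is hard.*

Both lemmas are proved in Appendix A. A box determines the closure under $\Sigma_{\mathbf B}$ completely. A fork does not, so its reduction has to work with upper and lower estimates of the closure.

**Lemma 8.** *If $\mathbf B$ is a fork of $\Sigma$, then $\Sigma_{\mathbf B}$ is hard.*

**Proof.** Let $W$ be the set of attributes of $\Sigma_{\mathbf B}$ that correspond to $D_1,\dots,D_k$, and let $x,y$ correspond to $B,B'$. The definition of a fork gives three properties of $\Sigma_{\mathbf B}$.

- (F1) Every JD has a component containing $\{x,y\}$.
- (F2) Every JD has a component containing $W\cup\{x\}$ or $W\cup\{y\}$.
- (F3) For each $z\in\{x,y\}$, some JD has no component containing $W\cup\{z\}$.

We again write tuples as $(c,e)$. The edge $e$ joins the $x$-value to the $y$-value, and the color $c$ is now a tuple over $W$. Given an instance $S$, we say that $e$ *carries* $c$ if $(c,e)\in cl(S)$. A vertex *sees* $c$ if an incident edge carries $c$.

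By (F1), every produced tuple has a premise with the same edge. By (F2), it has a premise with the same color and a common endpoint. Induction on derivations gives:

- (P1) Every edge of $cl(S)$ is an edge of $S$.
- (P2) If $e$ carries $c$, then edges carrying $c$ connect $e$ to an edge $e'$ with $(c,e')\in S$.

For a JD $\sigma\in\Sigma_{\mathbf B}$ and $z\in\{x,y\}$, let
$$K(\sigma,z)=\{Z\subseteq W\mid Z\cup\{z\}\text{ lies in a component of }\sigma\}.$$
Call a family of proper subsets of $W$ *conducting* if it is closed under subsets and, for each $z\in\{x,y\}$, includes $K(\sigma,z)$ for some $\sigma$. By (F3), the family of all proper subsets of $W$ is conducting.

Fix an inclusion-minimal conducting family $K$, and let $Z_1,\dots,Z_q$ be its maximal members. We have $q\ge1$ because $\varnothing\in K(\sigma,z)$. This choice gives one rule for passing a color and one for stopping it.

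- (P3) Suppose an endpoint of $e$ sees $c$ and, for every $j$, the edge $e$ carries a color that agrees with $c$ on $Z_j$. Then $e$ carries $c$.
- (P4) Let $L\subsetneq K$ be closed under subsets. Suppose $S$ has no tuple of color $c$ at either endpoint of $e$. Suppose also that, for every color $c'\ne c$ seen by an endpoint of $e$, the set of attributes on which $c'$ and $c$ agree belongs to $L$. Then $e$ does not carry $c$.

To prove (P3), assume by symmetry that the $x$-endpoint of $e$ sees $c$, through a tuple $(c,e')$. Choose $\sigma$ with $K(\sigma,y)\subseteq K$. The tuple $(c,e')$ serves as the premise for every component without $y$. For a component $X$ containing $y$, we have $X\cap W\subseteq Z_j$ for some $j$, so a tuple on $e$ serves as the premise. Thus $\sigma$ produces $(c,e)$.

To prove (P4), note that $L$ is not conducting. So there is $z$ with $K(\sigma,z)\not\subseteq L$ for all $\sigma$. Let $v$ be the $z$-endpoint of $e$, and suppose that $v$ sees $c$. In a derivation of $cl(S)$, consider the first tuple of color $c$ at $v$. It is not in $S$, so some $\sigma$ produces it. For each $Z\in K(\sigma,z)$, one of its premises lies at $v$ and agrees with $c$ on $Z$. That premise is earlier, so its color is not $c$, and hence $Z\in L$. This contradicts the choice of $z$.

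*Case $q=1$.* Since $Z_1\ne W$, there are four distinct colors that agree on $Z_1$. By (P1)–(P3), the closure of an instance with these colors is obtained by flooding. The reduction of Lemma 5 applies unchanged.

*Case $q\ge2$.* We use a color $c_0$ that can cross a link only if colors of $q$ different types are present on it. The required facts will force those colors onto certain links.

**The graph.** Take nodes $s,t$, and nodes $a_o,b_o$ for each occurrence $o$. *Fixed* links form the following node-disjoint paths:

- for each variable, a path through the nodes $a_o$ of its occurrences;
- a path that starts at $s$ and passes through all $b_o$ with $o$ positive;
- a path that starts at $t$ and passes through all $b_o$ with $o$ negative.

For each $o$, an *optional* link joins $a_o$ to $b_o$. We have:

> (∗) The fixed links together with a set of optional links connect $s$ to $t$ if and only if the set contains the links of a positive and a negative occurrence of the same variable.

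Partition the fixed links into two sets $M_1,M_2$, each consisting of pairwise disjoint links. Let $M_3$ be the set of optional links, which are also pairwise disjoint.

A *wire* is a pair $w=(i,r)$ with $1\le i\le q$ and $1\le r\le3$. Its *type* is $i$. Each wire has a sequence of *stages* that partition $M_r$. For the wire $(1,3)$, stage $j$ consists of the optional links of clause $j$. For every other wire, each stage is a single link.

For a wire $w$ with $\ell$ stages, add new nodes $n^w_0,\dots,n^w_\ell$. For each link of stage $j$, with ends $u$ and $v$, add *private* links from $n^w_{j-1}$ to $u$ and from $v$ to $n^w_j$. Add pendant edges $e_w$ at $n^w_0$ and $f_w$ at $n^w_\ell$. The *track* of $w$ consists of $M_r$, these private links, and these two edges. The links of $M_r$ are disjoint, so every path from $n^w_0$ to $n^w_\ell$ in the track contains a link of every stage.

Finally, add a pendant edge $e_s$ at $s$. Let $e_t$ be the edge at $t$ of the fixed link that starts at $t$.

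**The colors.** Fix a color $c_0$. For a wire $w$ of type $i$, let $c_w$ agree with $c_0$ on $Z_i$ and have new values elsewhere. For $1\le j\le q$, let the *helper* $h_{w,j}$ agree with $c_w$ on $Z_j$ and have new values elsewhere. The *colors of $w$* are $c_w$ and its helpers. All these colors are distinct, and:

- $h_{w,j}$ agrees with any other color only within $Z_j$;
- if $w$ has type $i$, then $c_w$ agrees with a color that is not a color of $w$ only within $Z_i$;
- $c_0$ agrees with a color of a wire of type $i$ only within $Z_i$.

The instance $I_\Phi$ consists of $(c_0,e_s)$, the tuples $(c_w,e_w)$, and the tuples $(h_{w,j},e)$ for all $w$, all $j$, and all edges $e$ of the track of $w$. Put
$$\mathit{Req}=\{(c_0,e_s)\}\cup\{(c_w,f_w)\mid w\text{ a wire}\},\qquad \mathit{Forb}=\{(c_0,e_t)\}.$$

**Confinement.** Let $S\subseteq I_\Phi$, and let $\lambda=v_0v_1\dots v_8$ be a link. We say that $w$ *uses* $\lambda$ if $S$ has a tuple with a color of $w$ on an edge of $\lambda$.

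(A) *If $w$ does not use $\lambda$, then $v_3,v_4,v_5$ see no color of $w$.*

Since $q\ge2$, the subsets of any one $Z_j$ form a proper subfamily of $K$. By (P4), no edge between $v_1$ and $v_7$ carries a helper of $w$. Hence $v_2,\dots,v_6$ see no helper of $w$. By (P4) again, no edge between $v_2$ and $v_6$ carries $c_w$. This proves (A).

(B) *If, for some $i$, no wire of type $i$ uses $\lambda$, then the edge $v_3v_4$ does not carry $c_0$.*

This follows from (A) and (P4), where $L$ consists of the subsets of the sets $Z_j$ with $j\ne i$.

**Correctness.** Suppose $\Phi$ has a satisfying assignment, and choose one true occurrence in each clause. Obtain $S$ from $I_\Phi$ by deleting the tuples of the wire $(1,3)$ on the optional links of the unchosen occurrences. Every track retains a path from $e_w$ to $f_w$ with all helpers on all its edges. So $\mathit{Req}\subseteq cl(S)$ by (P3).

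If $e_t$ carried $c_0$, then (P2) would give a simple path from $s$ to $t$ whose edges carry $c_0$. By (B), each of its links would be used by wires of all types. This excludes the private links and the unchosen optional links. By (∗), two chosen occurrences would be complementary, which is impossible. Thus $S$ is a solution.

Conversely, let $S$ be a solution. The only tuple of color $c_w$ in $I_\Phi$ is $(c_w,e_w)$. So (P2) gives a simple path from $n^w_0$ to $n^w_\ell$ whose edges carry $c_w$. By (A), this path stays in the track of $w$, and hence it contains a link of every stage. In each clause, choose an occurrence whose link lies on the path of the wire $(1,3)$.

Now every edge of a fixed link or a chosen optional link carries a color $c_w$ of each type $i$, and this color agrees with $c_0$ on $Z_i$. By (P3), the color $c_0$ spreads from $s$ along these links. It does not reach $e_t$, so by (∗) no two chosen occurrences are complementary. Therefore $\Phi$ is satisfiable. ∎

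### 5.3 The dichotomy

**Theorem 2.** *Let $F$ be a finite set of JDs and typed EGDs on one relation.*

1. *If $F$ is simple, then $\mathcal D_{F,Q}$ is first-order definable for every ground query $Q$.*
2. *If $F$ is not simple, then $\mathcal D_{F,Q}$ is coNP-complete for some ground clause $Q$.*

*It is decidable which case holds.*

**Proof.** Part 1 follows from Proposition 2 and Theorem 1. Decidability follows from Proposition 1.

Suppose $F$ is not simple. Let $\Sigma=F_{\mathbf B}$, where $\mathbf B$ lists all directions of $F$. By Proposition 1, $\Sigma$ does not imply $\sigma_\Sigma$. By Lemma 6, it has a fork or a box $\mathbf B'$. The set $\Sigma_{\mathbf B'}$ is hard by Lemma 7 or Lemma 8. Two applications of Lemma 4 show that $\Sigma$, and then $F$, is hard. Lemma 2 completes the proof. ∎

We return to the class of constraints considered in [18].

**Corollary 1.** *Let $F$ be the union of a set of JDs and an acyclic set of full TGDs, over any schema.*

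1. *If the JDs on each relation are equivalent to one JD, then $\mathcal D_{F\cup F',Q}$ is first-order definable for every set $F'$ of denial constraints and every ground query $Q$.*
2. *Otherwise, $\mathcal D_{F,Q}$ is coNP-complete for some ground clause $Q$.*

**Proof.** Part 1 follows from Proposition 2 and Theorem 1. In part 2, the JDs on some relation $R$ form a hard set, by the proof of Theorem 2. Starting from $R$-facts alone, the acyclic TGDs never produce an $R$-fact. Every closure is consistent, since $F$ has no denial constraints. So the same reduction shows that $F$ is hard. ∎

**Corollary 2.** *Let $\Sigma$ be a set of JDs on one relation that is not equivalent to one JD. Then, over the schema extended by one unary relation, there are denial constraints $F'$ and a fact $Q$ such that $\mathcal D_{\Sigma\cup F',Q}$ is coNP-complete.*

**Proof.** The set $\Sigma$ is hard. Let $Q=E(0)$ for a new relation $E$. Let $F'$ prohibit each fact of $\mathit{Forb}$, and prohibit the joint presence of all facts of $\mathit{Req}\cup\{Q\}$. Consider the instance $I_\Phi\cup\{Q\}$.

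By Lemma 1(1), a repair $J$ that omits $Q$ contains $\mathit{Req}$, and $J\cap I_\Phi$ is a solution. Conversely, by Lemma 1(2) the closure of a solution extends to a repair, and that repair must omit $Q$. ∎

## 6 Related work

Chomicki and Marcinkowski [7] proved tractability for ground queries under denial constraints. Staworko and Chomicki [18] extended their approach to repairs with insertions, and theirs is the work closest to ours. Their results on repair checking and on acyclic full TGDs do not depend on the merging of JDs. Their coNP-hardness proof uses a cyclic TGD that is not a JD.

Ten Cate, Fontaine and Kolaitis [19] and Arming, Pichler and Sallinger [2] determined the complexity of consistent query answering for broad classes of dependencies. A lower bound for a class exhibits one hard member, whereas Theorem 2 classifies every member of its class. Classifications of individual cases are known in other settings, notably for self-join-free conjunctive queries under primary keys [13].

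Bienvenu and Bourgaux [5] showed that universal constraints with conflicts of bounded size can be handled like denial constraints. The polynomial bound in Theorem 1 essentially follows from their translation and the algorithm of [7]. Marconi and Rosati [15] obtained first-order rewritings for acyclic full dependencies when repairs only delete tuples. We therefore regard Theorem 1 as a modest strengthening of known techniques. The new content of this paper is the matching lower bound.

It is classical that several JDs need not be equivalent to one; for MVDs see Beeri, Fagin, Maier and Yannakakis [3]. The condition that we call simplicity appears in work of Sagiv [16]. For lossless database schemes with full implicational dependencies, he showed that it is necessary for expressing restricted projections of the representative instance in relational algebra. He also showed that it is sufficient, and decidable, when there are only TGDs. That result concerns the definability of a closure that is always computable in polynomial time. Theorem 2 shows that, for consistent answers, the same condition separates first-order definability from coNP-completeness.

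Several of our tools have classical sources. Two-tuple instances were used for FDs and MVDs by Sagiv, Delobel, Parker and Fagin [17]. The map $\iota$ is a direct product construction in the style of Fagin [10]. The last step of Lemma 6 is in the spirit of the decomposition of JDs along separators by Gyssens and Paredaens [12]. The reduction of Lemma 5 follows the familiar pattern of one path through the variables and another through the clauses [8, 11]. The synchronized paths in Lemma 7 were suggested by hardness proofs for induced paths [6].

## 7 Conclusions and future work

For JDs and typed EGDs on a relation, either all ground queries have first-order definable consistent answers, or some ground clause is coNP-complete. One implication test decides between the two. Table 1 collects the results.

| Constraints | Condition | Ground queries |
|---|---|---|
| JDs + EGDs on one relation | simple | all first-order |
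| JDs + EGDs on one relation | not simple | some clause coNP-complete |
| JDs + acyclic full TGDs + denial | JDs equivalent to one per relation | all first-order |
| JDs + acyclic full TGDs | JDs not equivalent to one per relation | some clause coNP-complete |

*Table 1. Data complexity of consistent query answering.*

Three questions remain. First, our classification is by sets of constraints, and a hard set may still have tractable queries. A classification of the pairs $(F,Q)$ would be finer. Second, a denial constraint can make a hard set of JDs tractable by excluding the instances used in the reductions. We have characterized this effect only for typed EGDs. Third, it is natural to replace JDs by arbitrary typed full TGDs. Our analysis of forks uses the fact that a JD depends only on projections, so such an extension would need further ideas.

## A Omitted proofs

**Lemma 6.** *If $\Sigma$ has neither a fork nor a box, then $\Sigma$ implies $\sigma_\Sigma$.*

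**Proof.** A *face* is a set of attributes that lies in some component of each JD of $\Sigma$. Equivalently, it is a subset of a component of $\sigma_\Sigma$. Let $G$ be the graph on the attributes whose edges are the two-element faces. Every face is a clique of $G$.

A nonempty set of attributes is *connected* if it induces a connected subgraph of $G$. The *pieces* of a set are its maximal connected subsets. No JD of $\Sigma$ splits a connected set, so connected sets are directions.

*Step 1: if a list of connected sets is pierced, then some face meets all its members.*

Suppose a member has at least two elements. Deleting an edge of a spanning tree divides it into connected sets $B$ and $B'$. The deleted edge is a face, so $(B,B')$ is pierced. Since there is no fork, the member can be replaced by $B$ or by $B'$ so that the list stays pierced. Repeating this gives a pierced list of singletons. Their union is the required face.

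*Step 2: every direction is connected.*

Suppose a direction has at least two pieces. Among the families of at least two of its pieces whose union is a direction, choose a minimal one. Since there is no box, this family has exactly two members. No JD splits their union, so the pair is pierced. By Step 1, a face meets both. This gives an edge of $G$ between two different pieces, a contradiction.

Step 2 and Lemma 3 give an *exchange rule*: if $J\models\Sigma$, $s,t\in J$, and $P$ is a union of pieces of $D(s,t)$, then $s[P\gets t]\in J$.

*Step 3: every $J\models\Sigma$ satisfies $\sigma_\Sigma$.*

Call a tuple *missing* if it is not in $J$ but agrees on each face with some tuple of $J$. We must show that no tuple is missing.

A *patch* of $t$ is a connected set $B$ such that some tuple of $J$ agrees with $t$ outside $B$. A face is *good* for $t$ if it is disjoint from some patch of $t$. Suppose that missing tuples exist, and choose one, $t$, with the largest number of good faces.

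The list of all patches of $t$ is pierced. Otherwise every component of some JD would avoid a patch, and that JD would produce $t$ from $J$. By Step 1, some face $Z$ meets all patches of $t$, so $Z$ is not good for $t$.

Choose $s\in J$ that agrees with $t$ on $Z$. Let $P_1,\dots,P_q$ be the pieces of $D(s,t)$, and put $t_i=s[P_i\gets t]$. Suppose all $t_i$ were in $J$. Applying the exchange rule to $s[P_1\cup\dots\cup P_j\gets t]$ and $t_{j+1}$, for $j=1,\dots,q-1$, would then give $t\in J$. So we may assume $t_1\notin J$.

A face meets at most one $P_i$, so on each face $t_1$ agrees with $t$ or with $s$. Hence $t_1$ is missing. The set $P_1$ is a patch of $t_1$ and is disjoint from $Z$, so $Z$ is good for $t_1$.

It remains to show that every face $Z'$ that is good for $t$ is also good for $t_1$, since this contradicts the choice of $t$. If $Z'$ avoids $P_1$, we are done. Otherwise $Z'$ avoids $P_2,\dots,P_q$. Take a patch $B$ of $t$ that is disjoint from $Z'$, and a tuple $r\in J$ that agrees with $t$ outside $B$.

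Let $B'$ be the union of $B$ with those $P_i$, $i\ge2$, that meet $B$ or are adjacent to it in $G$. Then $B'$ is connected and disjoint from $Z'$. Let $P$ be the union of the remaining $P_i$ with $i\ge2$.

Consider a piece $P_i\subseteq P$. On each attribute of $P_i$, the tuple $r$ equals $t$ and so differs from $s$. On each attribute outside $P_i$ that is adjacent to $P_i$, both $r$ and $s$ equal $t$. Thus $P_i$ is a piece of $D(r,s)$.

By the exchange rule, $r[P\gets s]\in J$. This tuple agrees with $t_1$ outside $B'$: both equal $s$ on $P$, and both equal $t$ outside $B'\cup P$. So $B'$ is a patch of $t_1$, and $Z'$ is good for $t_1$. ∎

**Lemma 7.** *If $\mathbf B=(B_1,\dots,B_k)$ is a box of $\Sigma$, then $\Sigma_{\mathbf B}$ is hard.*

**Proof.** Apply Lemma 4 to two-tuple instances. A set $T\subseteq\{1,\dots,k\}$ is a direction of $\Sigma_{\mathbf B}$ exactly when $\bigcup_{i\in T}B_i$ is a direction of $\Sigma$. So the directions of $\Sigma_{\mathbf B}$ are the singletons and the whole set $\{1,\dots,k\}$.

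**The closure.** Regard values in different columns as distinct, and regard tuples as hyperedges on values. For a connected component of $S$, its *product* is the Cartesian product of its $k$ sets of column values. We claim that $cl(S)$ is the union of these products.

Suppose a JD produces $t$ from tuples of this union. On each component of the JD, the values of $t$ lie in one connected component of $S$. The JD does not split $\{1,\dots,k\}$, so all values of $t$ lie in the same one. Thus the union is closed, and it contains $cl(S)$.

For the other inclusion, Lemma 3 shows that if two tuples of $cl(S)$ share a value, then all their mixtures are in $cl(S)$. Let $\Pi=V_1\times\dots\times V_k$ be a maximal nonempty Cartesian product contained in $cl(S)$. Let $s\in cl(S)$ share a value with $\Pi$, say $s[1]\in V_1$. We show that every $r\in\prod_i(V_i\cup\{s[i]\})$ is in $cl(S)$.

1. If $r[1]=s[1]$, then $r$ is a mixture of $s$ and a tuple of $\Pi$ whose first value is $s[1]$.
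2. Suppose $r[j]\in V_j$ for some $j>1$. The tuple $r[\{1\}\gets s]$ is covered by case 1. It shares $r[j]$ with a tuple of $\Pi$ that contains $r[1]$ and $r[j]$, and $r$ is a mixture of the two.
3. Otherwise, form one tuple by replacing $r[2]$ with a value of $V_2$, and another by replacing $r[3]$ with a value of $V_3$. Both are covered by case 2. They share $r[1]$, and $r$ is a mixture of them.

By maximality, $s\in\Pi$. So a maximal product that contains a tuple of $S$ contains the whole connected component of that tuple, and hence the product of that component. This proves the claim.

**The instance.** Number the occurrences $1,\dots,\ell$ so that those of each variable are consecutive. Let $\phi_h\in\{0,1\}$ be the truth value that falsifies occurrence $h$. Below, $w,\tau,b$ range over $\{0,1\}$, and $\oplus$ is addition modulo 2. We use the values

- $u^w_h$ for $0\le h\le\ell$;
- $\alpha^b_h$, $\beta^b_h$ and $\mu^{w,\tau}_h$ for $1\le h\le\ell$;
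- $z_0,\dots,z_m$.

They are all distinct, except that $\beta^b_h=\alpha^b_{h+1}$ when $h$ and $h+1$ are occurrences of the same variable. Column 1 holds the values $u^0_h$ and $\mu^{1,\tau}_h$. Column 2 holds the values $\alpha^b_h$, $\beta^b_h$ and $z_j$. Column 3 holds the values $u^1_h$ and $\mu^{0,\tau}_h$.

We specify a tuple by the set of its first three values. Any further columns receive values that occur nowhere else. The tuples of *stage* $h$ are
$$\mathit{in}(h,w,\tau)=\{u^w_{h-1},\ \alpha_h^{w\oplus\tau},\ \mu_h^{w,\tau}\},\qquad
\mathit{out}(h,w,\tau)=\{u^w_h,\ \beta_h^{w\oplus\tau},\ \mu_h^{w,\tau}\}.$$
An occurrence $h$ in clause $j$ also has two *clause tuples*,
$$\{z_{j-1},\ \mu_h^{0,\phi_h},\ \mu_h^{1,\phi_h}\}\qquad\text{and}\qquad\{z_j,\ \mu_h^{0,\phi_h},\ \mu_h^{1,\phi_h}\}.$$

Write $\sim$ for connectivity in a set $S$ of these tuples. We show that $\Phi$ is satisfiable if and only if some $S$ satisfies
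$$u^0_0\sim u^0_\ell,\qquad u^1_0\sim u^1_\ell,\qquad z_0\sim z_m,\qquad u^0_0\not\sim u^1_0.\tag{†}$$

**From an assignment to (†).** Take a satisfying assignment, and let $\tau_h$ be the value of the variable of occurrence $h$. Select all tuples $\mathit{in}(h,w,\tau_h)$ and $\mathit{out}(h,w,\tau_h)$, and the clause tuples of one true occurrence in each clause.

The stage tuples with $w=0$, the stage tuples with $w=1$, and the clause tuples form three chains. The first two are disjoint because $\tau_h=\tau_{h+1}$ whenever $\beta^b_h=\alpha^b_{h+1}$. The third avoids them because $\phi_h\ne\tau_h$ for a true occurrence. So (†) holds.

**From (†) to an assignment.** Let $Y^w$ be the connected component of $u^w_0$. No tuple of $S$ meets both $Y^0$ and $Y^1$. We show by induction on $h$ that there is $\tau_h$ such that:

- (a) the tuples of stage $h$ in $S$ are exactly $\mathit{in}(h,w,\tau_h)$ and $\mathit{out}(h,w,\tau_h)$ for $w=0,1$, and those with index $w$ lie in $Y^w$;
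- (b) no clause tuple in $S$ contains $\mu_h^{0,\tau_h}$ or $\mu_h^{1,\tau_h}$;
- (c) $\tau_h=\tau_{h-1}$ if $h-1$ and $h$ are occurrences of the same variable.

Assume this for all $g<h$. Let $V^w\subseteq Y^w$ consist of $u^w_0$ and the values of the selected tuples with index $w$ in the stages before $h$. Since $u^w_\ell\notin V^w$, some tuple of $S$ *leaves* $V^w$, that is, meets it without being contained in it.

By (a) and (b), this tuple is an $\mathit{in}$-tuple of stage $h$. Its index is $w$, because otherwise it would contain $u^{1-w}_{h-1}\in Y^{1-w}$. So for each $w$ some $\mathit{in}(h,w,\tau)$ is in $S$, and every such tuple in $S$ lies in $Y^w$.

The tuples $\mathit{in}(h,0,\tau)$ and $\mathit{in}(h,1,1-\tau)$ share $\alpha^\tau_h$, so they are not both in $S$. Hence the selected $\mathit{in}$-tuples of stage $h$ are exactly $\mathit{in}(h,0,\tau_h)$ and $\mathit{in}(h,1,\tau_h)$, for a single value $\tau_h$.

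If (c) failed, then $\mathit{in}(h,0,\tau_h)$ would contain $\beta_{h-1}^{1\oplus\tau_{h-1}}\in Y^1$. A clause tuple violating (b) would contain both $\mu_h^{0,\tau_h}\in Y^0$ and $\mu_h^{1,\tau_h}\in Y^1$. So (b) and (c) hold.

Now enlarge $V^w$ by the values of $\mathit{in}(h,w,\tau_h)$. The enlarged set still omits $u^w_\ell$. The only tuple of $S$ that can leave it is $\mathit{out}(h,w,\tau_h)$, so this tuple is in $S$. Finally, $\mathit{out}(h,w,1-\tau_h)$ contains $u^w_h\in Y^w$ and $\beta_h^{(1-w)\oplus\tau_h}\in Y^{1-w}$, so it is not in $S$. This proves (a).

By (c), the values $\tau_h$ define an assignment. By (a) and (b), the clause tuples in $S$ share no value with the stage tuples in $S$. Therefore $z_0\sim z_m$ requires a clause tuple from every clause. By (b), its occurrence $h$ has $\tau_h\ne\phi_h$. So the assignment satisfies $\Phi$.

**Expressing (†) by facts.** For each of the six values $v$ named in (†), add a tuple $r_v$ that contains $v$ and otherwise has values occurring nowhere else. These tuples create no connections between the old values. This completes $I_\Phi$.

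Let $g(v,v')$ be the tuple that equals $r_v$ in column 1 and $r_{v'}$ elsewhere. Put
$$\mathit{Req}=\{g(u^0_0,u^0_\ell),\ g(u^1_0,u^1_\ell),\ g(z_0,z_m)\},\qquad\mathit{Forb}=\{g(u^0_0,u^1_\ell)\}.$$
The forbidden tuple is not in $I_\Phi$.

By the description of the closure, $g(v,v')\in cl(S)$ implies $v\sim v'$, and the converse holds when $r_v,r_{v'}\in S$. So a set satisfying (†) becomes a solution once the six new tuples are added.

Conversely, a solution satisfies the first three conditions of (†). If it also had $u^0_0\sim u^1_0$, then the first two required tuples would lie in one product, and that product would contain the forbidden tuple. So a solution satisfies (†), and it still does after the six new tuples are removed. ∎
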